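# A SHORT PROOF OF THE NUMERICAL STABILITY OF THE FAST DATA PROJECTION METHOD UNDER PERSISTENT EXCITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fast Data Projection Method (FDPM) of Doukopoulos and Moustakides tracks a signal or a noise subspace, using one reflection and a column normalization in place of Gram-Schmidt. Their main theorem states that, for small step size $\mu$, the orthonormality error decays exponentially at a rate $c_1+\mu c_2+o(\mu)$ with $c_1<0$. We give a short proof of an error bound with an exponent of this form, by showing that the reciprocal of the Gram determinant, minus one, contracts in the mean at every step. The proof treats the exact nonlinear recursion, allows any initial matrix of full rank, and gives explicit constants. For the signal subspace it holds for every step size. We assume that the data satisfy an excitation condition, which we verify for i.i.d. data with a density and for standard signal plus noise models. An example shows that this condition cannot simply be dropped.

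## 1. INTRODUCTION

### 1.1 Problem definition

A subspace tracker receives vectors $\mathbf y(n)\in\mathbb R^N$ and updates an $N\times L$ matrix $\mathbf U(n)$ whose columns should form an orthonormal basis of the signal or the noise subspace. The usual data model is

$$\mathbf y(n)=\mathbf x(n)+\mathbf w(n), \tag{1}$$

with $\mathbf x(n)$ a signal and $\mathbf w(n)$ white noise. An algorithm of complexity $O(NL)$ cannot afford a full orthonormalization at each step, so the recursion itself has to repair any loss of orthonormality. This loss is measured by

$$e_o(n)=\mathbb E\{\|\mathbf U^t(n)\mathbf U(n)-\mathbf I\|_F^2\}, \tag{2}$$

with $\|\cdot\|_F$ the Frobenius norm. Our goal is the statement of [1, Theorem 1]:

> *Show that, for small $\mu$, FDPM converges towards orthonormality at an exponential rate $c_1+\mu c_2+o(\mu)$, where $c_1<0$ and $c_2$ do not depend on $\mu$.*

As in the discussion that follows that theorem, convergence at rate $\rho$ means $e_o(n)=O(e^{\rho n})$. We also show that the best one-step contraction rate has an expansion of this form when the data are i.i.d. We do not evaluate the limit of $n^{-1}\log e_o(n)$.

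The statement in [1] lists no hypotheses on the initial matrix or on the data, but some are needed for both. We assume full rank, since the recursion cannot increase rank, and the excitation condition (6), which is examined in Section 3.

### 1.2 Literature review

FDPM was introduced in [1] as a fast version of the Data Projection Method of Yang and Kaveh [3]. Other stable fast trackers were proposed later in [4, 5]. For the proof of its theorem, [1] refers to the journal article [2], and we know of no other proof. The text of [2] was not available to us, so we cannot offer a line by line comparison.

The closest arguments we know come from the study of normalization layers in neural networks. Joudaki, Daneshmand and Bach [6] used the arithmetic-geometric mean inequality to show that normalizing a set of vectors can only increase their scale-invariant Gram determinant. Meterez et al. [7] alternate normalization with Haar distributed rotations. They prove, through Weingarten calculus, that the logarithm of this determinant tends to zero exponentially, with a guaranteed rate that depends on the initial matrix. Detherage and Shah [8] use the logarithm of the volume to analyze a randomized orthogonalization method.

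We take the idea of following the determinant from these works. FDPM differs in that its reflection depends on the current estimate, and its data update may decrease the determinant. Steps 2 and 3 below deal with these two points. Using the reciprocal of the determinant instead of its logarithm then gives a contraction factor that does not depend on the initial matrix. The proof needs no linearization, no steady state approximation and no information on the subspace being tracked.

## 2. CONVERGENCE TOWARDS ORTHONORMALITY

### 2.1 The algorithm and the data

With $\mathbf u(n)=\mathbf y(n)/\|\mathbf y(n)\|$ and $\mu$ the normalized step size, the recursion (7)-(11) of [1] reads

$$\mathbf r(n)=\mathbf U^t(n-1)\mathbf u(n), \tag{3}$$

$$\mathbf Z(n)=\big(\mathbf I\pm\mu\,\mathbf u(n)\mathbf u^t(n)\big)\,\mathbf U(n-1)\,\mathbf H(n), \tag{4}$$

$$\mathbf U(n)=\text{normalize}\{\mathbf Z(n)\}. \tag{5}$$

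The sign is "$+$" for the signal subspace and "$-$" for the noise subspace, and (5) scales each column to unit length. The matrix $\mathbf H(n)$ is the Householder reflection that exchanges $\mathbf r(n)$ and $\|\mathbf r(n)\|\mathbf e_1$, where $\mathbf e_1=[1\,0\cdots0]^t$. We take $\mathbf H(n)=\mathbf I$ if these two vectors coincide, and $\mathbf u(n)=\mathbf 0$ if $\mathbf y(n)=\mathbf 0$. The case $L=1$ is trivial, so let $L\ge2$.

Write $\mathbb E_{n-1}$ for expectation given $\mathbf y(1),\dots,\mathbf y(n-1)$. We call the data *persistently exciting* if there is a constant $0<\kappa\le1$ such that, almost surely,

$$\mathbb E_{n-1}\{(\mathbf u^t(n)\mathbf A\mathbf u(n))^2\}\ge\kappa\|\mathbf A\|_F^2\quad\text{for all }n\text{ and all symmetric }\mathbf A. \tag{6}$$

For i.i.d. data this says only that $\mathbf y(n)$ is not confined to a cone $\mathbf y^t\mathbf A\mathbf y=0$ with $\mathbf A\ne\mathbf 0$ (see Lemma 1).

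### 2.2 Numerical stability

Define

$$\gamma=\frac{\kappa}{L^4},\qquad \eta=\begin{cases}0&\text{for the sign }+,\\ (1-\mu)^{-2}-1&\text{for the sign }-.\end{cases}$$

**Theorem 1** *Let the data satisfy (6), and let $\mathbf U(0)$ be any fixed matrix of rank $L$, with condition number $\chi$. Let $\mu\ge0$, and for the "$-$" sign let $\mu\le\gamma/3$, which ensures $\eta<\gamma$. Then, for $n\ge1$,*

$$e_o(n)\le 2L\,[(1+2\mu)\chi]^{2L}\;e^{(\eta-\gamma)(n-1)}. \tag{7}$$

*The rate $\eta-\gamma$ equals $c_1+\mu c_2+O(\mu^2)$, with $c_1=-\gamma<0$, with $c_2=0$ for the signal subspace and with $c_2=2$ for the noise subspace.*

**Proof:** The factors that multiply $\mathbf U(n-1)$ in (4) are invertible. Hence, from time 1 on, the estimates have linearly independent columns of unit length. Let $\mathbf U=\mathbf U(n-1)$ be such a matrix, drop the time index, and put

$$\mathbf G=\mathbf U^t\mathbf U=\mathbf I+\mathbf E,\qquad s=\|\mathbf E\|_F^2,\qquad \Delta=\det\mathbf G,\qquad V=\frac1\Delta-1.$$

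A prime will mark the same quantities for $\mathbf U(n)$. Since $\mathbf G$ is positive definite with trace $L$, the eigenvalues $\epsilon_i$ of $\mathbf E$ sum to zero and lie in $(-1,L-1)$. On this interval the function $\phi(t)=(1+t)e^{-t}$ satisfies

$$1-t^2\le\phi(t)\le\Big(1+\frac{t^2}{2L}\Big)^{-1}\le1-\frac{t^2}{L^2+1}. \tag{8}$$

The first inequality follows from $e^{-t}\ge1-t$. The second follows from $-\log\phi(t)=\int_0^t\frac{\tau}{1+\tau}\,d\tau\ge\frac{t^2}{2L}$, and the third from $2L+t^2\le L^2+1$.

*Step 1: $V$ measures the error.* Because $\sum\epsilon_i=0$, we have $\Delta=\prod\phi(\epsilon_i)$. Multiplying the bounds in (8) gives $1/\Delta\ge1+s/(2L)$ and $\Delta\ge1-s$, the latter being trivial when $s\ge1$. Thus

$$\frac{s}{2L}\le V\le\frac{s}{\Delta}. \tag{9}$$

*Step 2: the effect of one update.* Suppose $\mathbf r\ne\mathbf 0$, and let $\delta=(1\pm\mu)^2-1>-1$. By (4),

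$$\mathbf Z^t\mathbf Z=\mathbf H(\mathbf G+\delta\,\mathbf r\mathbf r^t)\mathbf H=\mathbf I+\mathbf H\mathbf E\mathbf H+\delta\|\mathbf r\|^2\mathbf e_1\mathbf e_1^t.$$

The first expression has determinant $\Delta(1+\delta p)$, where $p=\mathbf r^t\mathbf G^{-1}\mathbf r$. Here $0\le p\le1$, since $\mathbf U\mathbf G^{-1}\mathbf U^t$ is an orthogonal projection. In the second expression, the diagonal entries $\xi_i>-1$ of $\mathbf H\mathbf E\mathbf H$ sum to zero, and the first of them is

$$\xi=\xi_1=\mathbf r^t\mathbf E\mathbf r/\|\mathbf r\|^2\in(-1,L-1).$$

Normalization divides $\det\mathbf Z^t\mathbf Z$ by the product of the diagonal entries. With $b=\|\mathbf r\|^2/(1+\xi)$, this gives

$$\frac{\Delta}{\Delta'}=\frac{1+\delta b}{1+\delta p}\prod_{i=1}^L(1+\xi_i)=\Big(1-\frac{\delta\,(p-b)}{1+\delta p}\Big)\prod_{i=1}^L(1+\xi_i). \tag{10}$$

The product is at most $(1+\xi)e^{\xi_2+\dots+\xi_L}=\phi(\xi)\le1$. To bound the other factor we show that

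$$0\le p-b\le s. \tag{11}$$

The left inequality is the Cauchy-Schwarz inequality $\|\mathbf r\|^4\le(\mathbf r^t\mathbf G\mathbf r)(\mathbf r^t\mathbf G^{-1}\mathbf r)$. The right one follows from $p\le1$ and

$$b\ge\|\mathbf r\|^2(1-\xi)=\mathbf r^t(\mathbf I-\mathbf E)\mathbf r=\mathbf r^t\mathbf G^{-1/2}(\mathbf I-\mathbf E^2)\mathbf G^{-1/2}\mathbf r\ge(1-s)p. \tag{12}$$

The factor in parentheses in (10) is therefore at most $1$ if $\delta\ge0$, and at most $1+|\delta|s/(1+\delta)=1+\eta s$ if $\delta<0$. Using (8), we obtain

$$\frac{\Delta}{\Delta'}\le1-\frac{\xi^2}{L^2+1}+\eta s. \tag{13}$$

If $\mathbf r=\mathbf 0$, the estimate does not change and (13) holds with $\xi=0$.

*Step 3: $\xi^2$ is on average a fixed fraction of $s$.* Let $m=\max\epsilon_i\ge0$ and $\mathbf A=\mathbf U\mathbf E\mathbf U^t$. Then $\mathbf u^t\mathbf A\mathbf u=\xi\|\mathbf r\|^2$ and $\|\mathbf r\|^2\le1+m$, while

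$$\|\mathbf A\|_F^2=\operatorname{tr}(\mathbf E\mathbf G\mathbf E\mathbf G)=\sum\epsilon_i^2(1+\epsilon_i)^2\ge m^2(1+m)^2.$$

Hence (6) gives $\mathbb E_{n-1}\{\xi^2\}\ge\kappa m^2$. The numbers $m-\epsilon_i$ are nonnegative with sum $Lm$, so $s+Lm^2=\sum(m-\epsilon_i)^2\le L^2m^2$. Therefore

$$\frac{\mathbb E_{n-1}\{\xi^2\}}{L^2+1}\ge\frac{\kappa s}{L(L-1)(L^2+1)}\ge\gamma s. \tag{14}$$

*Step 4: contraction.* Divide (13) by $\Delta$, take expectations, and apply (14) and (9):

$$\mathbb E_{n-1}\{V'\}\le V-(\gamma-\eta)\frac{s}{\Delta}\le(1-\gamma+\eta)V. \tag{15}$$

Iterating, and using (9) once more, gives $e_o(n)\le2L\,e^{(\eta-\gamma)(n-1)}\,\mathbb E\{V(1)\}$. Finally, by (4) the condition number of $\mathbf Z(1)$ is at most $(1+2\mu)\chi$. If $\mathbf z_i$ are its columns, then

$$V(1)\le\frac{\prod_i\|\mathbf z_i\|^2}{\det\mathbf Z^t(1)\mathbf Z(1)}\le[(1+2\mu)\chi]^{2L},$$

and (7) follows. ∎

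In the range of Theorem 1 we have $\eta\le3\mu$. So $e_o(n)=O(e^{(-\gamma+3\mu)n})$, which is the form without remainder used in [1]. Relation (13) also explains why convergence survives as $\mu\to0$. The gain $\xi^2/(L^2+1)$ comes from reflecting and normalizing and does not involve the step size. Only the loss $\eta s$ does, and this loss is absent for the signal subspace.

### 2.3 The best one-step rate

The constants of Theorem 1 are conservative, but the form of the rate persists when the factor in (15) is replaced by the best possible one. For i.i.d. data, let $\theta$ be the supremum of $\mathbb E\{V'\}/V$ over all non-orthonormal $\mathbf U$ with independent unit columns. By Step 4, (7) holds with $\log\theta$ in place of $\eta-\gamma$.

**Theorem 2** *For i.i.d. data satisfying (6), and for either sign, $\log\theta=c_1+\mu c_2+o(\mu)$ as $\mu\downarrow0$, with finite constants $c_1\le-\gamma$ and $c_2$.*

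**Proof:** The step size and the sign enter (10) only through $\delta$. Since $p\ge b$ and $\delta/(1+\delta p)$ is concave, $V'$ is convex in $\delta$, and hence so is $\theta$. By (15), $\theta$ is finite near $\delta=0$, so it has finite one-sided derivatives there. Moreover $\theta(0)\le1-\gamma$. As $\delta=\pm2\mu+\mu^2$, it remains to check that $\theta(0)>0$.

Choose $\mathbf U$ such that $\mathbf G$ has distinct eigenvalues, with eigenvectors $\mathbf v_i$. If $\theta(0)=0$, then $\mathbf H\mathbf G\mathbf H$ is almost surely diagonal, so $\mathbf r$ is a multiple of some $\mathbf v_i$. The nonzero quadratic form $(\mathbf u^t\mathbf U\mathbf v_1)(\mathbf u^t\mathbf U\mathbf v_2)$ then vanishes almost surely, contradicting (6). ∎

## 3. EXAMPLES

This section examines the scope of condition (6). It is not used in the proofs above.

### 3.1 Persistently exciting data

**Lemma 1** *Condition (6) holds in each of the following cases.*

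*(a) The $\mathbf y(n)$ are i.i.d. and no nonzero quadratic form vanishes on them almost surely. This includes all i.i.d. data with a density.*

*(b) The data follow (1) with $\mathbb E_{n-1}\{\|\mathbf x(n)\|^2\}\le B$ for a constant $B>0$. The $\mathbf w(n)$ are identically distributed, each is independent of $(\mathbf x(n),\mathbf y(1),\dots,\mathbf y(n-1))$, and its elements are independent, with at least three points in the support of each.*

**Proof:** Let $\mathbf w$ be distributed as $\mathbf y(n)$ in case (a) and as $\mathbf w(n)$ in case (b). With the convention $0/0=0$, set

$$f(\mathbf x,\mathbf A)=\mathbb E\left\{\frac{[(\mathbf x+\mathbf w)^t\mathbf A(\mathbf x+\mathbf w)]^2}{\|\mathbf x+\mathbf w\|^4}\right\}.$$

By Fatou's lemma $f$ is lower semicontinuous, so it attains its minimum on compact sets. In case (a), take for $\kappa$ the minimum of $f(\mathbf 0,\mathbf A)>0$ over symmetric $\mathbf A$ with $\|\mathbf A\|_F=1$.

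In case (b), $f>0$ whenever $\mathbf A\ne\mathbf 0$, because a nonzero polynomial of degree two cannot vanish on a product of three-point sets. Let $\kappa_0>0$ be the minimum of $f$ over $\|\mathbf x\|^2\le2B$ and $\|\mathbf A\|_F=1$. By Markov's inequality, $\|\mathbf x(n)\|^2\le2B$ with conditional probability at least $1/2$. Hence (6) holds with $\kappa=\kappa_0/2$. ∎

Case (b) covers white Gaussian noise of any positive power. The signal may be correlated in time, and its subspace may change.

### 3.2 Binary noise

Noise with two values is excluded from Lemma 1(b) because the conclusion $c_1<0$ can then fail, even when the covariance matrix is the identity. Take $N=L=2$, the "$+$" sign, $0<\mu\le1$, and i.i.d. vectors $\mathbf y(n)$ with independent equiprobable elements $\pm1$. Let $\mathbf U(0)$ have unit columns, the first being $[1\;1]^t/\sqrt2$, with $V(0)>0$ small. By (13), $V(n)$ never increases.

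Let $g$ be the off-diagonal entry of $\mathbf G$. Then $\Delta=1-g^2$, $p=1$ and $\mathbf E^2=g^2\mathbf I$, so the computation in (12) gives $b\ge1-g^2$. Substituting in (10),

$$V'\ge\Big(\frac1{(1+\mu)^2}-\frac{\xi^2}{g^2}\Big)V,\qquad \frac{\xi}{g}=\frac{2r_1r_2}{\|\mathbf r\|^2},$$

where $r_1,r_2$ are the entries of $\mathbf r$.

The first column of $\mathbf Z$ is a positive multiple of $(\mathbf I+\mu\mathbf u\mathbf u^t)\mathbf U\mathbf U^t\mathbf u=(1+\mu)\mathbf u+O(|g|)$. Thus the first column of $\mathbf U(n)$ equals $\mathbf u(n)$, and the second is orthogonal to $\mathbf u(n)$, up to errors $O(|g(n-1)|)$. Since $\mathbf u(n+1)$ is parallel or orthogonal to $\mathbf u(n)$, one entry of $\mathbf r(n+1)$ is $O(|g(n-1)|)$, while $\|\mathbf r(n+1)\|$ is close to one. Consequently, for an absolute constant $K$,

$$V(n+1)\ge\big[(1+\mu)^{-2}-KV(n-1)\big]V(n),\qquad n\ge0,$$

where $V(-1)$ stands for $V(0)$.

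If $KV(0)<1/4$, then $V(n)$ stays positive. Whether or not it tends to zero, $e^{tn}V(n)\to\infty$ on every path for every $t>2\log(1+\mu)$. Since $s=2V/(1+V)$, Fatou's lemma gives $e^{tn}e_o(n)\to\infty$. For these data the rate is no better than $-2\log(1+\mu)$, which vanishes with $\mu$.

## 4. CONCLUSION

For persistently exciting data and any initial matrix of full rank, the convergence of FDPM towards orthonormality follows from the single inequality (15) for $1/\det(\mathbf U^t\mathbf U)-1$. The guaranteed rate is $-\kappa/L^4$ for the signal subspace at every step size, and $-\kappa/L^4+2\mu+O(\mu^2)$ for the noise subspace at small step sizes. The proof uses only the determinant of a rank-one update, the Cauchy-Schwarz inequality and elementary bounds on $(1+t)e^{-t}$.
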